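# Distributed PCA for Gaussian Spiked Tensors: Closing the Local Phase Transition Gap Takes Order $p^d$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed principal component analysis (PCA), a spike that no single machine can see is still recoverable by exchanging vectors over several rounds. We prove that this fails for tensors, whatever protocol is used. Suppose that each of a fixed number of machines observes a rank-one Gaussian spiked tensor of order $d\ge3$ and dimension $p$, with a common uniformly random spike. If every machine is below its own information-theoretic threshold and the pooled data are above it, then weak recovery of the spike costs $\Theta(p^d)$ bits. This is the order of sending the whole tensor. The lower bound allows arbitrary messages, unlimited rounds and unlimited computation. Once one machine exceeds its threshold, the cost drops to $\Theta(p)$. The lower bound extends to any number of machines, with a polynomial loss in the pooled signal strength. It implies that a streaming algorithm given $O(p)$ samples of constant signal-to-noise ratio needs memory times passes of order at least $p^d$.

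## 1 Introduction

Principal component analysis looks for a low-rank signal in a noisy matrix, and tensor PCA does the same for arrays with three or more indices (Montanari and Richard, 2014). When the observations are stored on different machines, the basic question is how much communication it takes to match the estimator that sees all of them.

For matrices, much is known. Fan et al. (2019) average local eigenspaces in one round, while Garber et al. (2017) and Chen et al. (2022) give multi-round methods. Li, Zhang and Zhou (2025) study weak local signals and identify a *local phase transition gap*. In this gap the pooled data reveal the spike, but every local eigenvector is asymptotically orthogonal to it. They close the gap by further rounds of consensus, in each of which a machine sends one vector per spike. They then ask whether a few iterations also suffice for higher-order data.

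This article answers that question for the spiked tensor model. For a single tensor, the threshold for recovery with unlimited computation is known (Lesieur et al., 2017; Jagannath et al., 2020). We show that this threshold, applied to the local data, is also a phase transition in communication complexity.

The closest earlier lower bound is due to Dudeja and Hsu (2024). They consider $N$ tensors of constant signal-to-noise ratio, read in $T$ passes with $s$ bits of memory. Through a communication argument they prove $NTs\ge p^{\lceil (d+1)/2\rceil-o(1)}$. For the larger class of asymmetric spikes they obtain the exponent $d$, again for the product $NTs$. General tools for interactive protocols were developed by Braverman et al. (2016) and Han et al. (2018). Recent memory bounds for other planted problems appear in Garg et al. (2026) and Pensia et al. (2026). To our knowledge, these results do not reach the setting considered here, where each machine already holds a constant fraction of the signal needed for recovery.

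### 1.1 Problem Formulation

Fix $d\ge3$. Let $u$ be drawn from the uniform distribution $\pi$ on $S^{p-1}$. Machine $k\in[K]$ observes

$$Y_k=\lambda_k\sqrt p\,u^{\otimes d}+W_k,$$

where all entries of $W_1,\dots,W_K$ are independent standard Gaussians. We call $\lambda_k>0$ the *strength* of $Y_k$. The pooled strength is $\Lambda=(\sum_k\lambda_k^2)^{1/2}$, since the sufficient statistic $\sum_k\lambda_kY_k/\Lambda$ has strength $\Lambda$. The threshold for one tensor is

$$\lambda_c=\Big(\inf_{0<q<1}\frac{-q-\log(1-q)}{q^d}\Big)^{1/2}.$$

For example, $\lambda_c\approx1.207$ when $d=3$.

A *$B$-bit protocol* writes at most $B$ bits, one at a time, on a board that all machines can read. The board and public randomness determine who writes next. That machine writes any measurable function of its data, the board, and public or private randomness. The output $\hat u\in S^{p-1}$ is a function of the board and public randomness. This includes protocols with a central machine and any number of rounds. A sequence of protocols achieves *weak recovery* if $\liminf_{p\to\infty}\mathbb E\langle\hat u,u\rangle^2>0$.

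### 1.2 Main Contributions and Notations

Theorem 1 is the main result. If all local strengths stay below a constant $\lambda<\lambda_c$ and $\Lambda$ is bounded, then every protocol with $o(p^d)$ bits has vanishing overlap with $u$. Theorem 2 shows that both the order $p^d$ and the threshold $\lambda_c$ are sharp. Corollary 1 determines, apart from the critical point, when consensus is statistically efficient. Corollary 3 raises the lower bound on $Ts$ at nearly linear sample sizes from $p^{\lceil(d+1)/2\rceil-1-o(1)}$ to $p^{d-o(1)}$. For order three, this is an increase from $p$ to $p^3$.

The main new step is Lemma 3. It says that a transcript of $o(p^d)$ bits extracts essentially no more evidence from a machine than is contained in one slice of its tensor, the slice along its posterior mean.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. For a tensor $Y$ of order $m$, let $Y[v]=\langle Y,v^{\otimes m}\rangle$, and let $Y^s$ be its average over permutations of the indices. For symmetric $S$, the tensor $S(v_1,\dots,v_j)$ is obtained by contracting $j$ indices, and $v^j$ abbreviates $j$ copies of $v$. Entropy $\mathrm H$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $\lambda$ and may change between occurrences.

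## 2 Methodology

Two simple procedures give the upper bounds. Both sample from a posterior distribution, and neither is claimed to run in polynomial time.

**Consensus.** The strongest machine draws $\hat u^{(1)}$ from the posterior of $u$ given its own tensor, and announces it. When the strengths are equal, later rounds run tensor power iteration (Montanari and Richard, 2014). Machine $k$ sends the vector $Y_k^s((\hat u^{(t)})^{d-1})$, and $\hat u^{(t+1)}$ is the normalized sum of these vectors.

**Rounded pooling.** Each machine rounds its entries to a grid $h\mathbb Z$, independently and without bias, and sends all of them. The output is drawn from the pooled posterior, computed as if no rounding had occurred.

Many protocols lie between these two. Machines could exchange Hessians, sketches, or hashes of their exponentially long lists of candidate spikes. Before the formal statements, we explain why none of this helps in the gap.

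Let $a_k$ be the posterior mean of $u$ given machine $k$'s data and the board. Below the local threshold, $a_k$ is short as long as the board carries little evidence. By Lemma 3, the evidence supplied by machine $k$ is bounded by that in the slice $Y_k^s(a_k)$. Moving the mean of $u$ to $a_k$ takes about $p\|a_k\|^2/2$ nats. For $d\ge3$, however, the slices favor that direction only at order $p\|a_k\|^3$. So the posterior means cannot start to grow. For $d=2$ the two terms have the same order, which leaves room for consensus to work.

## 3 Theory

Table 1 summarizes the results for a fixed number of machines of equal strength $\lambda$.

**Table 1.** Communication needed for weak recovery when $d\ge3$.

| Regime | One machine | Pooled data | Bits needed, with unlimited rounds |
|---|---|---|---|
| $\lambda<\lambda_c/\sqrt K$ | Fails | Fails | Recovery is impossible |
| $\lambda_c/\sqrt K<\lambda<\lambda_c$ | Fails | Succeeds | $\Theta(p^d)$ |
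| $\lambda>\lambda_c$ | Succeeds | Succeeds | $\Theta(p)$ |

### 3.1 Gaussian Spiked Tensor Model

**Theorem 1 (Lower bound below the local threshold).** *Fix $d\ge3$ and $0<\lambda<\lambda_c$. There are $\alpha=\alpha(d)>0$ and $C=C(d,\lambda)$ such that, for all $p$ and $K$ and all strengths $\lambda_k\le\lambda$, every $B$-bit protocol satisfies*

$$\mathbb E\langle\hat u,u\rangle^2\le C(1+\Lambda)^C\Big(\frac B{p^d}+\frac1p\Big)^{\alpha}.$$

Thus weak recovery needs $B=\Omega(p^d)$ when $\Lambda=O(1)$, and $B\ge p^{d-o(1)}$ when $\Lambda=p^{o(1)}$.

**Theorem 2 (Phase transition in communication).** *Fix $d\ge3$, $K$ and $\lambda_1,\dots,\lambda_K$, and let $p\to\infty$.*

1. *If $\Lambda<\lambda_c$, no estimator achieves weak recovery.*
2. *If $\max_k\lambda_k<\lambda_c<\Lambda$, weak recovery requires $\Omega(p^d)$ bits, and one round with $O(p^d)$ bits achieves it.*
3. *If $\max_k\lambda_k>\lambda_c$, weak recovery requires $\Omega(p)$ bits, and one message of $O(p)$ bits achieves it.*

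We next use the efficiency criterion of Li, Zhang and Zhou (2025). For equal strengths, let $\hat u^{\mathcal P}$ maximize $\sum_kY_k[v]$ over the sphere, and put

$$\mathcal V(\hat u)=\frac{\mathbb E\|\hat u\hat u^\top-uu^\top\|^2}{\mathbb E\|\hat u^{\mathcal P}(\hat u^{\mathcal P})^\top-uu^\top\|^2}.$$

**Corollary 1 (Efficiency of consensus).** *Let $d\ge3$ and let all strengths equal a fixed $\lambda>0$.*

1. *If $\lambda>\lambda_c$, three rounds of consensus with $O(p\log p)$ bits per machine give $\lim_{K\to\infty}\limsup_{p\to\infty}|\mathcal V(\hat u^{(3)})-1|=0$.*
2. *If $\lambda<\lambda_c$, any protocols using $o(p^d)$ bits for each fixed $K$ have $\lim_{K\to\infty}\liminf_{p\to\infty}\mathcal V(\hat u)=\infty$.*

### 3.2 Extensions to Several Spikes and to Streaming Data

**Corollary 2 (Several spikes).** *Fix $d\ge3$, $K$, $r$ and $l_1\ge\dots\ge l_r>0$ with $l_r<\lambda_c$. Let $Y_k=\sqrt p\sum_il_iu_i^{\otimes d}+W_k$, where $(u_1,\dots,u_r)$ is a uniformly random orthonormal frame. If a protocol with $o(p^d)$ bits outputs a $p\times r$ matrix $\hat U$ with orthonormal columns, then $\mathbb E\|\hat U^\top u_r\|^2\to0$.*

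**Corollary 3 (Memory and passes).** *Fix $d\ge3$ and $0<\lambda<\lambda_c$. An algorithm makes $T$ passes over $N$ samples $\mu u^{\otimes d}+W_i$, where $0<\mu\le\lambda\sqrt p$. It keeps $s$ bits between samples and computes $\hat u$ from its final state. Then*

$$\mathbb E\langle\hat u,u\rangle^2\le C\Big(1+\frac{N\mu^2}p\Big)^C\Big(\frac{Ts}{p^d}+\frac1p\Big)^\alpha.$$

For constant $\mu$ and $N=O(p)$, weak recovery therefore needs $Ts=\Omega(p^d)$. Up to a logarithm, this is the cost of storing the running sum of the samples.

## 4 Discussion

For spiked tensors with bounded pooled strength, splitting the data below the local threshold cannot be repaired by cheap interaction. Communication saves at most a constant factor over pooling.

We have not optimized the exponents in Theorem 1, and we do not determine the right dependence on $\Lambda$. In particular, the theorem does not cover the whole conjectured computationally hard phase, which extends to $\Lambda\asymp p^{(d-2)/4}$. The bound of Dudeja and Hsu (2024) remains informative there. The critical points in Theorem 2, asymmetric spikes and non-Gaussian noise are not treated.

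## A Proof of Theoretical Results

Standard tools are collected in Appendix B. We write $P_u$ for the law of a tensor of strength $\lambda$ given $u$, and $P_0$ for the law of pure noise.

### A.1 A Single Machine

Define

$$L_\lambda(Y)=\int e^{\lambda\sqrt p\,Y[v]-\lambda^2p/2}\,\pi(dv),\qquad \kappa(\lambda)=\mathbb E\log L_\lambda(Y).$$

Then $\kappa(\lambda)\le\lambda^2p/2$ is the divergence of the marginal law of $Y$ from $P_0$. The function $\log L_\lambda$ is rotation invariant and $\lambda\sqrt p$-Lipschitz. Hence, both under the model and under $P_0$,

$$\mathbb P(|\log L_\lambda-\mathbb E\log L_\lambda|\ge t)\le2e^{-t^2/(2\lambda^2p)}.\tag{1}$$

**Lemma 1 (Local phase transition).** *Let $Y$ have strength $\lambda$.*

*(a) If $\lambda>\lambda_c$, there are $\eta_0,c>0$ such that, with probability tending to one, the posterior mass of $\{v:|\langle v,u\rangle|\le\eta_0\}$ is at most $e^{-cp}$.*

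*(b) If $\lambda<\lambda_c$, there is $c_0>0$ with the following property. Let $\eta\in(0,1]$, and let $\mathcal L$ be a list of at most $\exp(c_0\eta^{2d}p)$ unit vectors computed from $Y$ and independent randomness. Then*

$$\mathbb P\Big(\max_{v\in\mathcal L}|\langle v,u\rangle|\ge\eta\Big)\le C\eta^{-2d}p^{-1/2}.$$

*Proof.* Choose $\eta_0\in(0,1]$ with $\lambda^2\eta_0\le1/4$. Let $L^\circ$ be the part of the integral $L_\lambda$ over $|\langle v,u\rangle|\le\eta_0$. Since $d\ge3$,

$$\mathbb EL^\circ=\int_{|\langle v,u\rangle|\le\eta_0}e^{\lambda^2p\langle v,u\rangle^d}d\pi\le\int e^{p\langle v,u\rangle^2/4}d\pi\le\sqrt2.\tag{2}$$

(a) By Proposition 1 and (1), there is $c>0$ with $P_0(L_\lambda>e^{-cp})\le e^{-4cp}$ for large $p$. Changing measure gives $\mathbb P(L_\lambda\le e^{2cp})\le e^{-cp}+e^{-2cp}$. Together with (2), this shows that $L^\circ/L_\lambda\le e^{-cp}$ with probability tending to one.

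(b) Fix $\lambda'\in(\lambda,\lambda_c)$, and introduce a further tensor $Y'$ of strength $\mu=(\lambda'^2-\lambda^2)^{1/2}$. By sufficiency, the divergence of $(Y,Y')$ from pure noise is $\kappa(\lambda')$. Put $t=\mu\eta^d\sqrt p/2$ and $c_0=\mu^2/32$, and consider the event $\max_{v\in\mathcal L}|Y'[v]|\ge t$.

Under pure noise its probability is at most $2|\mathcal L|e^{-t^2/2}\le e^{-t^2/4}$, provided that $t^2\ge8\log2$. Under the model its probability is at least half of the probability in (b). Fact (F2) gives

$$\mathbb P\Big(\max_{v\in\mathcal L}|\langle v,u\rangle|\ge\eta\Big)\le C\eta^{-2d}\,\frac{\kappa(\lambda')+1}p.\tag{3}$$

This bound is trivial when $t^2<8\log2$. It remains to prove $\kappa(\lambda)=O(\sqrt p)$ for every $\lambda<\lambda_c$.

For any $b>0$ and large $p$, Proposition 1 and (1) give $P_0(|\log L_\lambda|\le bp)\ge1/2$. Hence $\mathbb P(\log L_\lambda\le bp)\ge e^{-bp}/2$, and (1) yields $\kappa(\lambda)\le bp+C\sqrt b\,p$. So $\kappa(\lambda)=o(p)$ for every $\lambda<\lambda_c$. This is the quiet planting argument of Achlioptas and Coja-Oghlan (2008).

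Now apply (3) to a list containing one posterior sample. It gives $\mathbb E(L^\circ/L_\lambda)\to1$. By (2), the median of $\log L_\lambda$ is then bounded above, and (1) gives $\kappa(\lambda)\le C\sqrt p$. ∎

### A.2 Proof of Theorem 1

We first stop the protocol and append one message per machine. We then state three lemmas, deduce the theorem, and prove the lemmas.

**Reductions.** Divide the machines greedily into consecutive groups, each with $\sum\lambda_k^2\le\lambda^2$. There are at most $1+2\Lambda^2/\lambda^2$ groups. The tensors of a group can be generated from one tensor of strength $\lambda$. To do so, add a dummy machine so that $\sum\lambda_k^2=\lambda^2$, and mix the given tensor with independent noise tensors by an orthogonal matrix with first column $(\lambda_k/\lambda)_k$.

We may therefore assume that all strengths equal $\lambda$ and that $K\le1+2\Lambda^2/\lambda^2$. By fixing the random seeds and padding, we may also assume that the protocol is deterministic and writes exactly $B$ bits, with $1\le B\le p^d$. Put

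$$\gamma=(16d)^{1-d},\quad\rho=\frac B{p^d}+p^{-1/3},\quad\delta=\rho^{\gamma/2},\quad\varepsilon=\delta^{1/8},\quad\eta=\frac1{4C_1K^3},$$

where $C_1\ge1$ is the constant of Lemma 4. We shall prove

$$\mathbb E\langle\hat u,u\rangle^2\le CK^C\varepsilon,\tag{4}$$

which gives the theorem with $\alpha=\gamma/48$. We may assume that $p$ is large, that $\rho\le1$, and that

$$(K+2)\varepsilon\le c_0\eta^{2d},\tag{5}$$

since (4) is trivial otherwise. In particular, $p^{-1/3}\le\rho\le\delta\le\varepsilon\le1$.

**Stopping.** The inputs whose transcript begins with a string $w$ form a rectangle $\prod_kA_k(w)$. Ignoring null rectangles, define

$$f_k(w,u)=\frac{P_u(A_k(w))}{P_0(A_k(w))}.$$

Let $\Pi$ be the shortest prefix of the transcript with $\max_kf_k(\Pi,u)>e^{\varepsilon p}$, or the whole transcript if there is none. Truncations that depend on the parameter are familiar from Raz (2017).

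For each $u$, the possible values of $\Pi$ form a prefix-free set $\mathcal W_u$ whose rectangles partition the inputs, and

$$\mathbf 1\{\Pi=w\}=\mathbf 1\{w\in\mathcal W_u\}\prod_k\mathbf 1\{Y_k\in A_k(w)\}.\tag{6}$$

Summing over $\mathcal W_u$ gives $\mathbb E[1/f_k(\Pi,u)]=1$. So the negative part of $\log f_k(\Pi,u)$ has mean at most one. For the event $\mathcal E_k=\{f_k(\Pi,u)>e^{\varepsilon p}\}$, we get

$$\mathbb E\log f_k(\Pi,u)\ge\varepsilon p\,\mathbb P(\mathcal E_k)-1.\tag{7}$$

If no $\mathcal E_k$ occurs, the full transcript has likelihood ratio at most $e^{K\varepsilon p}$ against pure noise. By (F4), the probability that this happens and $\langle\hat u,u\rangle^2>t$ is at most $2e^{K\varepsilon p-tp/2}$. Integrating over $t$,

$$\mathbb E\langle\hat u,u\rangle^2\le\sum_k\mathbb P(\mathcal E_k)+2K\varepsilon+C/p.\tag{8}$$

**Local means.** Let $g_1,\dots,g_K$ be independent standard Gaussian vectors, and set

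$$m_k(s)=\mathbb E\big\|u-\mathbb E[u\mid Y_k,\Pi,\sqrt{sp}\,u+g_k]\big\|^2.$$

This function is continuous and takes values in $[0,1]$. So $m_k(s)+s/\delta$ has a minimizer $s_k$ over $s\ge0$, and $s_k\le\delta$. Put $Z_k=\sqrt{s_kp}\,u+g_k$ and $\mathcal G_k=\sigma(Y_k,\Pi,Z_k)$.

Let $a_k$ be $\mathbb E[u\mid\mathcal G_k]$ with each coordinate rounded toward zero to a multiple of $p^{-2}$. Then $\|a_k\|\le1$ and $\mathbb E\langle a_k,u\rangle\ge\mathbb E\|a_k\|^2$. Relabel the machines so that $Q=\mathbb E\|a_1\|^2$ is the largest of the numbers $\mathbb E\|a_k\|^2$.

**Slices.** Define

$$\ell_k(v)=\lambda\sqrt p\,\big(Y_k[v]-Y_k[v-a_k]\big)-\frac{\lambda^2p}2\big\{1-(1-\|a_k\|^2)^d\big\}.\tag{9}$$

This function depends on $Y_k$ only through $a_k$ and the slice $Y_k^s(a_k)$, because

$$Y[v]-Y[v-a]=\sum_{j=1}^d(-1)^{j+1}\binom djY^s(a^j,v^{d-j}).\tag{10}$$

Let $M_k$ consist of $a_k$ and of this slice with its entries rounded to multiples of $p^{-d}$. Then $\mathrm H(M_k)\le Cp^{d-1}\log p$, and $M_k$ determines $\ell_k$ on the sphere up to a uniform error $C$.

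Let $A_k^+$ be the set of tensors in $A_k(\Pi)$ that would produce the message $M_k$, given $\Pi$ and $Z_k$. By (6), the law of $Y_k$ given $(u,\Pi,Z_k,M_k)$ is $P_u(\cdot\mid A_k^+)$. The evidence supplied by machine $k$ is

$$D_k=\mathbb E\log\frac{P_u(A_k^+)}{P_0(A_k^+)}\ \ge\ \mathbb E\log f_k(\Pi,u).\tag{11}$$

The inequality holds because the difference is an average divergence between two conditional laws of $M_k$.

Let $\mathcal F=\sigma(\Pi,(Z_k,M_k)_{k\le K})$. Compare the law of these variables given $u$ with their law when all $Y_k$ and $Z_k$ are pure noise and the transcript is cut at an independent uniform time in $[B]$. The latter law does not depend on $u$. By (6), this comparison gives

$$I(u;\mathcal F)\le\sum_kD_k+\log B+K\delta p/2.\tag{12}$$

**Lemma 2 (Local means are short).** *For each $k$, $\mathbb E\|a_k\|^3\le\eta\,\mathbb E\|a_k\|^2+C\eta^{-2d}p^{-1/2}$.*

**Lemma 3 (One slice bounds the evidence).** *For each $k$, $D_k\le\mathbb E\ell_k(u)+C\delta^{1/2}p$.*

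**Lemma 4 (Free energy of the slices).** *There is $C_1=C_1(d,\lambda)\ge1$ such that the following holds with probability at least $1-CKe^{-p}$, simultaneously for all $a_1,\dots,a_K$ in the unit ball. With $\ell_k$ as in (9), $H(v)=\sum_k\ell_k(v)+p\langle a_1,v\rangle$ and $\beta=\sum_k\|a_k\|$,*

$$\log\int e^Hd\pi\le\frac p2\|a_1\|^2+C_1p\beta^3+CK^2p^{2/3}.$$

**Proof of (4).** The function $H$ is within $CK$ of an $\mathcal F$-measurable function, uniformly on the sphere. Applying (F2) to the law of $u$ given $\mathcal F$, we obtain

$$\sum_k\mathbb E\ell_k(u)+pQ\le\mathbb EH(u)\le I(u;\mathcal F)+\mathbb E\log\int e^Hd\pi+CK.$$

By (F1), $\sup|H|$ has $L^2$ norm at most $CKp$. So the exceptional event of Lemma 4 contributes at most $CK^2$. Now insert (12) and Lemmas 3 and 4. The terms $\mathbb E\ell_k(u)$ cancel, leaving

$$Q\le2C_1\mathbb E\beta^3+CK^2\delta^{1/2}.$$

By Lemma 2,

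$$\mathbb E\beta^3\le K^2\sum_k\mathbb E\|a_k\|^3\le K^3\big(\eta Q+C\eta^{-2d}p^{-1/2}\big).$$

Since $2C_1K^3\eta=1/2$, it follows that $Q\le CK^C\delta^{1/2}$.

By (9), (10) and (F1), $\mathbb E\ell_k(u)\le Cp\sqrt Q$. Lemma 3 therefore gives $D_k\le CK^C\delta^{1/4}p$. By (7) and (11), $\mathbb P(\mathcal E_k)\le CK^C\varepsilon$. Substituting into (8) proves (4). ∎

#### A.2.1 Proof of Lemma 2

Consider the following simulation, which uses $Y_k$ but not $u$. Run the protocol with fresh pure noise at the other machines. Cut the transcript at a uniform time in $\{0,\dots,B-1\}$ and append a fair bit. Draw a standard Gaussian vector in place of $Z_k$. Call the resulting law $\mathsf Q(\cdot\mid Y_k)$.

Before the last bit of $\Pi$, all the ratios $f_j$ are at most $e^{\varepsilon p}$. Also, the likelihood ratio of $Z_k$ against a standard Gaussian vector is at most $e^{\varepsilon p}$ outside an event of probability at most $e^{-\varepsilon p/8}$. Outside that event, the law of $(\Pi,Z_k)$ given $(u,Y_k)$ is therefore at most $J\,\mathsf Q(\cdot\mid Y_k)$, where

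$$J=\lceil2Be^{(K+1)\varepsilon p}\rceil\le e^{(K+2)\varepsilon p}.$$

Let $e=e(Y_k,\Pi,Z_k)$ be a unit vector in the direction of $\mathbb E[u\mid\mathcal G_k]$. Evaluate this function on $J$ independent simulations to obtain a list $\mathcal L$. We use the inequality $\min(1,Jx)\le2\{1-(1-x)^J\}$ conditionally on $(u,Y_k)$, with $x$ the $\mathsf Q$-probability that $\langle e,u\rangle\ge\eta$. This gives

$$\mathbb P(\langle e,u\rangle\ge\eta)\le2\,\mathbb P\Big(\max_{v\in\mathcal L}\langle v,u\rangle\ge\eta\Big)+e^{-\varepsilon p/8}\le C\eta^{-2d}p^{-1/2},$$

by (5) and Lemma 1(b). Finally,

$$\|a_k\|\le\mathbb E[\langle e,u\rangle\mid\mathcal G_k]\le\eta+\mathbb P(\langle e,u\rangle\ge\eta\mid\mathcal G_k).$$

Multiply by $\|a_k\|^2\le1$ and take expectations. ∎

#### A.2.2 Proof of Lemma 3

We drop the index $k$ and write $\xi=u-a$, so that $\|\xi\|\le2$.

The first step shows that a little extra information cannot reveal a direction correlated with $\xi$. It is a form of pinning by a Gaussian channel (Eldan, 2020; El Alaoui and Montanari, 2022).

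**Lemma 5 (Stability of the mean).** *If $I(u;V\mid\mathcal G)\le\iota p$ with $\iota>0$, then $\mathbb E\|\mathbb E[\xi\mid\mathcal G,V]\|\le2(\iota/\delta)^{1/4}+1/p$.*

*Proof.* Let $Z'=\sqrt{hp}\,u+g'$ with fresh noise, and let $m'=\mathbb E\|u-\mathbb E[u\mid\mathcal G,V]\|^2$. The choice of $s$ gives $m(s+h)\ge m(s)-h/\delta$. By (F3),

$$\frac{hp}2\Big(m(s)-\frac h\delta\Big)\le I(u;Z'\mid\mathcal G)\le I(u;V\mid\mathcal G)+I(u;Z'\mid\mathcal G,V)\le\iota p+\frac{hp}2m'.$$

Taking $h=\sqrt{\iota\delta}$ yields

$$\mathbb E\big\|\mathbb E[u\mid\mathcal G,V]-\mathbb E[u\mid\mathcal G]\big\|^2=m(s)-m'\le3\sqrt{\iota/\delta}.$$

The rounding in $a$ contributes at most $1/p$. ∎

The second step shows that a suitably bounded tensor with small Frobenius norm cannot correlate with $\xi^{\otimes d}$. For symmetric $S$ of order $d$, define

$$\|S\|_*=\max_{i+x+z=d}\ \sup_{\|v\|\le1}\ \frac{\|S(v^i)\|_{x,z}}{p^{(\max(x,z,1)-1)/2}}.$$

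Here $i,x,z\ge0$ are integers, and $\|\cdot\|_{x,z}$ is the operator norm of the $p^x\times p^z$ flattening. By (F1), there is a constant $C_0$ with

$$\mathbb E\big(\|Y^s\|_*/\sqrt p-C_0\big)_+\le C/\sqrt p.\tag{13}$$

Norms of this kind appear in Latała (2006). The next proof is related in spirit to the low-complexity gradient method of Chatterjee and Dembo (2016).

**Lemma 6 (Tensors of small norm).** *Let $S$ be a random symmetric tensor of order $d$, conditionally independent of $u$ given $\mathcal G$. If $\|S\|_*\le2C_0$ and $\mathbb E\|S\|^2\le C\sqrt\rho\,p^{d-1}$, then $|\mathbb ES[\xi]|\le C\delta^{1/2}$.*

*Proof.* Let $\Phi$ be an $\mathbb R^p$-valued multilinear map of $n\le2d$ vectors that is determined by $S$. Suppose that $\phi=\Phi(\xi,\dots,\xi)$ satisfies $\|\phi\|\le C$. For $\sigma\ge1$, take independent $\zeta_i\sim N(0,I_p/p)$, and put

$$V=(\xi+\sigma\zeta_i)_{i\le n},\qquad\tilde\phi=\Phi(V).$$

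By (F3), $I(u;V\mid\mathcal G)\le dp/\sigma^2$. Also $\mathbb E\langle\tilde\phi,\xi\rangle=\mathbb E\langle\tilde\phi,\mathbb E[\xi\mid\mathcal G,V]\rangle$. Replacing $\tilde\phi$ by $\phi$ on both sides and using Lemma 5, we get

$$|\mathbb E\langle\phi,\xi\rangle|\le C\delta^{-1/4}\sigma^{-1/2}+C/p+4\,\mathbb E\|\tilde\phi-\phi\|.\tag{14}$$

For $0\le j\le d-2$, let

$$N_j=\frac{\mathbb E\|S(\xi^j)\|^2}{p^{d-j-1}},\qquad\nu_j=\frac1p+\max_{i\le j}N_i.$$

All these numbers are at most $C$, and $\nu_0\le C\sqrt\rho$. Fix $1\le j\le d-2$, put $z=d-j\ge2$, and define $\Phi$ by

$$\langle\Phi(v_1,\dots,v_{2j-1}),v_0\rangle=p^{1-z}\big\langle S(v_0,\dots,v_{j-1}),\,S(v_j,\dots,v_{2j-1})\big\rangle.$$

Then $N_j=\mathbb E\langle\phi,\xi\rangle$. Let $S_x$ be the $p^x\times p^z$ flattening of $S(\xi^{j-x})$. We have

$$\|S_x\|_2^2\le Cp^{\max(x,z)-1},\qquad\mathbb E\|S_x\|^2=N_{j-x}\,p^{x+z-1}.$$

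In particular, $\|\phi\|=p^{1-z}\|S_1S_0^\top\|\le C$.

Expand $\tilde\phi-\phi$ by multilinearity. Consider a term with $x-1$ Gaussian arguments in the first factor and $y$ in the second, so that $x\ge1$ and $x+y\ge2$. Its second moment equals

$$\sigma^{2(x+y-1)}\,p^{3-x-y-2z}\,\mathbb E\|S_xS_y^\top\|^2.$$

- If $y\ge1$, use $\|S_xS_y^\top\|\le\|S_x\|\,\|S_y\|_2$. The second moment is at most $C\sigma^{4d}N_{j-x}\,p^{1-\min(y,z)}\le C\sigma^{4d}N_{j-x}$.
- If $y=0$, then $x\ge2$. Use $\|S_xS_0^\top\|\le\|S_x\|_2\|S_0\|_2$. The second moment is at most $C\sigma^{4d}p^{1-\min(x,z)}\le C\sigma^{4d}/p$.

Thus $\mathbb E\|\tilde\phi-\phi\|\le C\sigma^{2d}\sqrt{\nu_{j-1}}$. Choosing $\sigma=\max(1,\nu_{j-1}^{-1/(8d)})$ in (14) gives

$$\nu_j\le C\delta^{-1/4}\nu_{j-1}^{1/(16d)}.$$

Finally, take $\Phi(v_1,\dots,v_{d-1})=S(v_1,\dots,v_{d-1})$. Then $\|\phi\|\le C$ and $\langle\phi,\xi\rangle=S[\xi]$. A term with $x\ge1$ Gaussian arguments has second moment $\sigma^{2x}N_{d-1-x}$. The same argument gives $|\mathbb ES[\xi]|\le C\delta^{-1/4}\nu_{d-2}^{1/(16d)}$.

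Combining these $d-1$ inequalities,

$$|\mathbb ES[\xi]|\le C\delta^{-1/2}\nu_0^\gamma\le C\delta^{1/2}.\qquad∎$$

The last step reveals many posterior samples and measures what they say about $Y$. The use of many replicas around a common mean is inspired by Subag (2024).

Let $\mathcal F_0=\sigma(\Pi,Z,M)$, so that $\mathcal G=\sigma(Y,\mathcal F_0)$, and put $I_0=I(Y;u\mid\mathcal F_0)$. The law $P_0(\cdot\mid A^+)$ is $\mathcal F_0$-measurable, so

$$I_0\le\mathbb E\,\mathrm{KL}\big(P_u(\cdot\mid A^+)\,\big\|\,P_0(\cdot\mid A^+)\big)=\frac{\lambda^2p}2-D.\tag{15}$$

By (7) and (11), $D\ge-1$, and hence $I_0\le Cp$.

Let $R=\lceil\sqrt\rho\,p^{d-1}\rceil$. Given $\mathcal G$, draw $u_1,\dots,u_R$ from the posterior of $u$, independently of each other and of $u$. Put

$$\mathcal F_i=\sigma(\mathcal F_0,u_1,\dots,u_i),\qquad\bar Y_i=\mathbb E[Y\mid\mathcal F_i].$$

Conditional independence gives $I(Y;u_i\mid\mathcal F_{i-1})\le I_0$. Moreover,

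$$\kappa(\lambda)+I(Y;\mathcal F_0)\le Cp+\mathrm H(\Pi)+\mathrm H(M)\le C\rho p^d.$$

By (F2) and the chain rule,

$$\tfrac12\mathbb E\|\bar Y_R\|^2\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid\mathcal F_R)\,\|\,P_0\big)\le C\rho p^d+RI_0.\tag{16}$$

We bound the left side from below through the increments of the martingale $\bar Y_i$. The tensor $\theta_i=\lambda\sqrt p\,(u_i-a)^{\otimes d}$ is $\mathcal F_i$-measurable. Also, $u_i$ and $u$ have the same law given $(Y,\mathcal F_{i-1})$. Therefore

$$\begin{aligned}\tfrac12\mathbb E\|\bar Y_i-\bar Y_{i-1}\|^2&\ge\mathbb E\langle Y-\bar Y_{i-1},\theta_i\rangle-\tfrac12\mathbb E\|\theta_i\|^2\\&=\lambda\sqrt p\,\mathbb EY[\xi]-\frac{\lambda^2p}2\mathbb E\|\xi\|^{2d}-\lambda p\,\mathbb ES^{(i)}[\xi],\end{aligned}\tag{17}$$

where $S^{(i)}=\bar Y_{i-1}^s/\sqrt p$.

By (16), $\mathbb E\|S^{(i)}\|^2\le C\sqrt\rho\,p^{d-1}$. So Lemma 6 applies to $S^{(i)}\mathbf 1\{\|S^{(i)}\|_*\le2C_0\}$. By Jensen's inequality and (13), the remaining part contributes at most

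$$2^{d+1}\,\mathbb E\big(\|S^{(i)}\|_*-C_0\big)_+\le C/\sqrt p.$$

Hence $|\mathbb ES^{(i)}[\xi]|\le C\delta^{1/2}$.

Next, $\|\xi\|^2=1-\|a\|^2-2\langle a,\xi\rangle$. Lemma 5 with $V=\operatorname{sign}\langle a,\xi\rangle$ gives $\mathbb E|\langle a,\xi\rangle|\le C(\delta p)^{-1/4}\le C\delta^{1/2}$. Thus

$$\mathbb E\|\xi\|^{2d}\le\mathbb E(1-\|a\|^2)^d+C\delta^{1/2}.$$

Sum (17) over $i$, compare with (16), and divide by $R$. Since $\rho p^d/R\le\sqrt\rho\,p$, we obtain

$$I_0\ge\lambda\sqrt p\,\mathbb EY[u-a]-\frac{\lambda^2p}2\,\mathbb E(1-\|a\|^2)^d-C\delta^{1/2}p.$$

As $\lambda\sqrt p\,\mathbb EY[u]=\lambda^2p$, the right side equals $\lambda^2p/2-\mathbb E\ell(u)-C\delta^{1/2}p$. Comparing with (15) proves Lemma 3. ∎

#### A.2.3 Proof of Lemma 4

We show that the mean and half the variance of $\sum_k\ell_k$ cancel at order $p\beta^2$. This is the cancellation produced by the correction term of Thouless, Anderson and Palmer (1977). Each random bound below is uniform in $a_1,\dots,a_K$, and together they fail with probability at most $CKe^{-p}$.

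*Reduction to two moments.* By (F1), each $Y_k^s$ has multilinear norm at most $C\sqrt p$. By (10), $|H|$, $\|\nabla H\|$ and $\|\nabla^2H\|_2$ are then at most $Cp\beta$ on the unit ball.

Fix a smooth $\chi\ge0$ that vanishes near zero, equals $1/r$ for $r\ge1/2$, and satisfies $r\chi(r)\le1$. Put $\psi(y)=\chi(\|y\|)y$ and $F(g)=H(\psi(g/\sqrt p))$. Then $\|\nabla F\|\le C\sqrt p\,\beta$ and $\|\nabla^2F\|_2\le C\beta$.

For standard Gaussian $g$, we have $F(g)=H(g/\|g\|)$ on the event $\|g\|\ge\sqrt p/2$. This event is independent of $g/\|g\|$ and has probability at least $1-e^{-cp}$. Lemma 7 therefore gives

$$\log\int e^Hd\pi\le\int H\,d\pi+\tfrac12\operatorname{Var}_\pi H+Cp\beta^3+CK^2.\tag{18}$$

*The mean.* For $m\ge1$, the tensor $T_m=\int v^{\otimes m}d\pi$ satisfies $\|T_m\|^2=\iint\langle v,v'\rangle^md\pi\,d\pi\le1/p$. By (F1), contracting $Y_k^s$ with $T_m$ gives a tensor of multilinear norm at most $C$. So the terms with $j<d$ in (10) contribute at most $C\sqrt p$ to $\int\ell_k\,d\pi$.

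The term $j=d$ contributes at most $Cp\|a_k\|^d\le Cp\|a_k\|^3$. Expanding the last term of (9), we obtain

$$\int H\,d\pi\le-\frac{\lambda^2dp}2\sum_k\|a_k\|^2+Cp\beta^3+CK\sqrt p.\tag{19}$$

*The variance.* The part of $H$ that is linear in $a=(a_1,\dots,a_K)$ is

$$H_1(v)=\lambda d\sqrt p\sum_kY_k^s(a_k,v^{d-1})+p\langle a_1,v\rangle.$$

By (F4), $H_1$ has standard deviation at most $C\sqrt p\,\beta$ under $\pi$. Likewise, $H-H_1$ has standard deviation at most $C\sqrt p\sum_k\|a_k\|^2\le C\sqrt p\min(\beta,\beta^2)$. Hence

$$\operatorname{Var}_\pi H\le\operatorname{Var}_\pi H_1+Cp\beta^3.$$

For a symmetric tensor $T$ of order $d-1\ge2$, (F4) also gives

$$\operatorname{Var}_\pi T[v]\le\frac Cp\int\|T(v^{d-2})\|^2d\pi\le\frac Cp\int\|T(v)\|^2d\pi=\frac{C\|T\|^2}{p^2}.\tag{20}$$

By (20), the contribution of the spike $u^{\otimes d}$ to $H_1$ has standard deviation at most $CK$. The rest of $H_1$ is $\sqrt p\,G_a$, where

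$$G_a(v)=\lambda d\sum_kW_k^s(a_k,v^{d-1})+\sqrt p\,\langle a_1,v\rangle.$$

Define a norm by $|a|^2=\lambda^2d\sum_k\|a_k\|^2+\|a_1\|^2$, and fix $a$ with $|a|=1$. For a fixed unit vector $v$, the centered Gaussian variable $d\,W_k^s(a_k,v^{d-1})$ has variance $d\|a_k\|^2+d(d-1)\langle a_k,v\rangle^2$. Therefore

$$\mathbb E\operatorname{Var}_\pi G_a\le\mathbb E\int G_a^2\,d\pi\le1+d/p.$$

By (20), $(\operatorname{Var}_\pi G_a)^{1/2}$ is a $(C/p)$-Lipschitz function of $(W_1,\dots,W_K)$. It is also a seminorm in $a$. Apply Gaussian concentration on a $(1/p)$-net of $\{|a|=1\}$ with at most $(3p)^{Kp}$ points. With probability at least $1-e^{-p}$, this gives

$$(\operatorname{Var}_\pi G_a)^{1/2}\le\Big(1+C\sqrt{\frac{K\log p}p}\Big)|a|\qquad\text{for all }a.$$

Since $|a|^2\le CK$ for vectors $a_k$ in the unit ball, we conclude that

$$\operatorname{Var}_\pi H\le\lambda^2dp\sum_k\|a_k\|^2+p\|a_1\|^2+Cp\beta^3+CK^2p^{2/3}.\tag{21}$$

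Substituting (19) and (21) into (18) proves Lemma 4. ∎

### A.3 Proof of Theorem 2

Constants here may depend on $K$ and on all the strengths. Part 1 follows from Lemma 1(b), applied to the sufficient statistic with a list of size one.

The lower bound in part 2 is Theorem 1. For the upper bound, use rounded pooling with a small constant $h$. A signed unary code for the grid indices has total length $O(p^d)$ with probability tending to one, and we abort otherwise.

Given the data, the rounding errors are independent, centered and bounded by $h$. By (F1), with probability tending to one they change the pooled log-likelihood by at most $Chp$, uniformly on the sphere. By Lemma 1(a), the output then has overlap at most $\eta_0$ with probability at most $e^{-cp+2Chp}+o(1)$. This tends to zero when $h$ is small.

In part 3, the strongest machine sends the point of a fixed $(\eta_0/2)$-net closest to its posterior sample. This takes $O(p)$ bits and succeeds by Lemma 1(a). Conversely, once the public randomness is fixed, a $B$-bit protocol has at most $2^{B+1}$ possible outputs. A union bound in (F4) gives $\mathbb E\langle\hat u,u\rangle^2\le C(B+1)/p$. ∎

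### A.4 Proof of the Corollaries

*Corollary 1.* Write $\sum_kY_k^s/(K\lambda\sqrt p)=u^{\otimes d}+E$. With probability tending to one, $E$ has multilinear norm at most $\omega=CK^{-1/2}$. Up to sign, one consensus step maps $v$ to the normalization of

$$u+\frac{E(v^{d-1})}{\langle u,v\rangle^{d-1}}.$$

For large $K$, a vector whose overlap with $u$ is bounded away from zero is thus mapped to $\pm u+O(\omega)$. A second step gives $\pm(u+b)+O(\omega^2)$, where $b$ is the projection of $E(u^{d-1})$ onto $u^\perp$.

This applies to $\hat u^{\mathcal P}$, which is a fixed point and satisfies $\langle\hat u^{\mathcal P},u\rangle^d\ge1-2\omega$. The Gaussian vector $b$ has $\|b\|^2\to1/(dK\lambda^2)$ in probability. So the denominator of $\mathcal V$ is $2/(dK\lambda^2)+O(K^{-3/2})+o(1)$.

If $\lambda>\lambda_c$, Lemma 1(a) gives the same expansion for $\hat u^{(3)}$. Rounding each transmitted coordinate to $O(\log p)$ bits changes it by $o(1)$. If $\lambda<\lambda_c$, Theorem 1 shows that the numerator of $\mathcal V$ tends to $2$. ∎

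*Corollary 2.* Reveal $u_1,\dots,u_{r-1}$ to all machines. The restrictions of the tensors to the orthogonal complement of these vectors follow the rank-one model in dimension $p-r+1$, with strength $l_r+o(1)$. The remaining entries are independent of these restrictions and of $u_r$. Apply Theorem 1 to the normalized projection of each column of $\hat U$ onto that complement. ∎

*Corollary 3.* Group consecutive samples as in Appendix A.2, obtaining $K\le1+2N\mu^2/(\lambda^2p)$ machines of strength $\lambda$. Each machine runs the algorithm on its own block and writes the memory state on the board. This standard reduction (Alon et al., 1999) gives a protocol with $KTs$ bits, to which Theorem 1 applies. ∎

## B Some Useful Results

**Proposition 1 (Talagrand, 2006; Chen, 2013).** *Let $d\ge3$ and $Y\sim P_0$. Then $p^{-1}\mathbb E\log L_\lambda(Y)$ converges as $p\to\infty$. The limit is zero for $\lambda\le\lambda_c$ and negative for $\lambda>\lambda_c$.*

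This is the high-temperature criterion for the pure spherical spin glass. Talagrand proves the free energy formula for even $d$ and derives the criterion from it. Chen extends the formula to all $d$.

We also use the following standard facts. See Ledoux (2001) for the concentration inequalities and Guo et al. (2005) for (F3).

**(F1)** Consider a random multilinear form on $\mathbb R^{n_1}\times\dots\times\mathbb R^{n_m}$ whose value at any fixed unit vectors is centered and $\sigma$-sub-Gaussian. By a net argument, its multilinear norm, the supremum over unit vectors, exceeds $C_m\sigma\{(\sum_in_i)^{1/2}+t\}$ with probability at most $e^{-t^2}$.

**(F2)** For probability measures $\nu$ and $\nu_0$,

$$\int F\,d\nu\le\mathrm{KL}(\nu\|\nu_0)+\log\int e^Fd\nu_0.$$

In particular, $\nu(A)\log(1/\nu_0(A))\le\mathrm{KL}(\nu\|\nu_0)+\log2$. If $\nu_0$ is standard Gaussian and $F$ is $1$-Lipschitz, then $\int F\,d\nu-\int F\,d\nu_0\le\{2\,\mathrm{KL}(\nu\|\nu_0)\}^{1/2}$. The same bound holds for the norm of the mean of $\nu$.

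**(F3)** If $g$ is a standard Gaussian vector independent of $(u,\mathcal H)$, then

$$I(u;\sqrt{hp}\,u+g\mid\mathcal H)=\frac p2\int_0^h\mathbb E\big\|u-\mathbb E[u\mid\mathcal H,\sqrt{tp}\,u+g]\big\|^2dt.$$

The integrand is continuous, nonincreasing and at most one.

**(F4)** On the sphere, $\operatorname{Var}_\pi F\le(p-1)^{-1}\int\|\nabla F\|^2d\pi$. For a unit vector $e$, $\pi\{\langle v,e\rangle^2>t\}\le2e^{-pt/2}$.

**Lemma 7 (Second-order bound).** *Let $g$ be a standard Gaussian vector. If $F$ is smooth with $\|\nabla F\|\le b_1$ and $\|\nabla^2F\|_2\le b_2$, then*

$$\log\mathbb Ee^{F(g)}\le\mathbb EF(g)+\tfrac12\operatorname{Var}F(g)+b_1^2b_2.$$

*Proof.* Define

$$\Gamma(x)=\int_0^1\mathbb E\big\langle\nabla F(x),\nabla F(rx+\sqrt{1-r^2}\,g)\big\rangle\,dr.$$

This function is $2b_1b_2$-Lipschitz. Let $\nu_t$ be the Gaussian measure tilted by $e^{tF}$. The Gaussian covariance identity (Bobkov et al., 2001) gives $\mathbb E\Gamma(g)=\operatorname{Var}F(g)$ and

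$$\frac d{dt}\log\mathbb Ee^{tF(g)}=\mathbb EF(g)+t\int\Gamma\,d\nu_t.$$

The logarithmic Sobolev inequality gives $\mathrm{KL}(\nu_t\|\nu_0)\le t^2b_1^2/2$. By (F2), $\int\Gamma\,d\nu_t\le\operatorname{Var}F(g)+2tb_1^2b_2$. Integrate over $t\in[0,1]$. ∎
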